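# Neutral Ranking in Two-Sided Attention Markets: Kingmaking, Reachability, and Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural safeguard against favouritism is to require that a platform rank all creators by the same formula. We examine what this guarantees in the two-sided attention market of Zhu, Cheung and Xie, when the platform may only vary the two global exponents on quality and popularity. Under generic power costs, the platform can give almost all attention to any creator it chooses in three epochs from a uniform start, however many creators there are. Two epochs do not always suffice. We also give an explicit schedule with bounded exponents that tolerates noise. For arbitrary costs we determine the reachable allocations exactly: they form an exponential family. For generic smooth costs this family is the whole open simplex, and any allocation among $k$ chosen creators can be approximated in $O(k)$ epochs, which is the optimal order. Equal treatment in every epoch therefore places, generically, no restriction on the outcome.

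## 1 Introduction

This paper is about *neutral* platforms in attention markets. A platform is neutral if it sets the visibility of every item by one formula in the item's quality and popularity, without reference to who made it. It may still retune the formula over time. We ask three questions about this remaining freedom: can it be used to choose the winner, which allocations of attention can it produce, and how long does this take in a large market?

We work in the model of Zhu, Cheung and Xie [1]. Users follow a trial-offer dynamic, creators choose quality by best response, and visibility is proportional to $\mu_jq_j^\alpha\phi_j^\beta$, where $q_j$ is quality and $\phi_j$ is popularity. Those authors show that the platform can design the potential function on which the market performs mirror descent. Their design uses one weight $\mu_j$ per creator. A neutral platform gives up these weights and has two numbers with which to move $n$ shares. For the quadratic costs simulated in [1] this is a severe restriction: from a uniform start, only the cheapest or the most expensive creator can ever be the sole leader. We show that this case is exceptional.

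Our first result concerns power costs with generic exponents. Any creator can be given almost all the attention in three epochs, even one who produces lower quality than every rival at every level of attention. The number three is optimal (Theorem 4). A second schedule is explicit, bounded and robust to noise, and it selects its favourite through a single tuning parameter (Theorem 5).

Our second result identifies the reachable set for arbitrary costs. The only obstacles to steering are linear identities among the logarithms of the shares (Theorem 6).

Finally, for generic smooth costs, the time needed depends on the number of favoured creators and not on the size of the market (Theorem 8).

**Related Work.** Trial-offer markets originate in the MusicLab experiment [2], and their convergence under a fixed policy is studied in [3, 4, 1]. De Pasquale, Dean and Frasca [5] discuss recommender systems as control systems. Wang, Feng and Wan [6] optimise a dynamic allocation of traffic to individual creators. Empirical tests for self-preferencing are developed in [7]. Our conclusion is similar in spirit to McKelvey's theorem [8] that an agenda setter can lead majority voting to any outcome.

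The closest mathematical work is in geometric control. Raju and Krishnaprasad [9] give sufficient conditions for controllability of continuous-time replicator systems driven by a constant and a linear fitness. Zhang, Du and Dong [10] study the controllability of regularised learners steered by another player. Agrachev, Baryshnikov and Sarychev [11] prove that a generic finite ensemble of uncoupled systems is controllable by a common input, with a number of Lie brackets that grows with the ensemble. Our system is discrete and coupled through the attention budget. We obtain its exact reachable set without differentiability, together with bounds on the number of control steps that do not depend on $n$. We know of no earlier result of either kind for these markets.

We borrow three ideas. Synthesising polynomials in a parameter that varies across an ensemble is the method of Li and Khaneja [12]. Our Lemma 11 is a discrete version of the saturation technique of Jurdjevic and Kupka [13]. Selecting $k$ points by a polynomial of degree $2k$ is the classical proof that cyclic polytopes are neighbourly [14].

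## 2 Model: Two-sided Attention Market with a Neutral Platform

### 2.1 Users and Creators

We recall the model of [1]. There are $n\ge2$ creators. Creator $j$ has a strictly convex, continuously differentiable cost $c_j$ with $c_j'(0)=0$ and $c_j'(1)\ge1$. Her best response to a trial share $s$ is the quality $\zeta_j(s)=(c_j')^{-1}(s)$. Every continuous, strictly increasing $\zeta_j:[0,1]\to[0,1]$ with $\zeta_j(0)=0$ arises in this way.

Let $r\in(0,1)$ be the strength of social influence. Under the *proportional response* (PR) dynamic, visibilities $v$ determine trial shares, qualities and popularities by
$$
s_j^t\propto v_j^{t+1}(\phi_j^t)^r,\qquad q_j^{t+1}=\zeta_j(s_j^t),\qquad \phi_j^{t+1}\propto q_j^{t+1}s_j^t ,
$$
where $\propto$ means normalisation to sum one. We use PR except in Section 3.4.

### 2.2 Neutral Schedules of the Platform

**Definition 1.** A *neutral schedule* is a sequence $(\alpha_t,\beta_t)\in\mathbb R^2$, applied through $v_j^{t+1}\propto(q_j^t)^{\alpha_t}(\phi_j^t)^{\beta_t}$.

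This is the mixed ranking of [1] with equal weights. As in [1], the exponents may be negative. We describe a schedule by its *net exponents* $a_t=r+\alpha_t+\beta_t$ and $b_t=r+\beta_t$, which range over all of $\mathbb R^2$.

Products and functions of vectors are taken entrywise. We write $\bar x$ for the mean of the entries of $x$, and set
$$
\langle x,y\rangle=\overline{xy},\qquad \|x\|=\max_j|x_j|,\qquad \pi x=x-\bar x,\qquad V=\{x\in\mathbb R^n:\bar x=0\}.
$$
An interior allocation $s$ is encoded by $x=\pi\log s\in V$. It is recovered from
$$
ns_j=e^{x_j-\psi(x)},\qquad \psi(x)=\log\overline{e^x}.
$$
By Jensen's inequality, $\psi>0$ on $V\setminus\{0\}$. Let $u_j(\ell)=\log\zeta_j(e^\ell/n)$. The centred log-qualities chosen in response to $x$ are
$$
U(x)=\pi\big(u_j(x_j-\psi(x))\big)_{j}. \tag{1}
$$
The update rules give $s_j^t\propto\zeta_j(s_j^{t-1})^{a_t}(s_j^{t-1})^{b_t}$. Taking logarithms yields the following.

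**Lemma 2.** Under a neutral schedule,
$$
x^t=a_tU(x^{t-1})+b_tx^{t-1}. \tag{2}
$$

The choice $(a,b)=(0,0)$ makes any interior allocation uniform. We therefore start from $x^0=0$, and any other interior start costs at most one more epoch. The choice $(0,1)$ leaves the allocation unchanged, so whatever is reached can be held forever.

Let $R_T$ be the set of possible values of $x^T$. Then $R_T\subseteq R_{T+1}$. Also, $R_T$ is closed under multiplication by real numbers, because the last pair of exponents can be rescaled.

**Definition 3.** Creator $j$ can be *crowned in $T$ epochs* if, for every $\delta>0$, some neutral schedule gives $s_j^T\ge1-\delta$.

By rescaling, it suffices to find a vector in $R_T$ whose $j$-th entry is its unique largest or unique smallest entry.

## 3 Results

Let $\kappa=U(0)$ be the vector of centred log-qualities at equal shares. When the derivatives exist, let $\gamma_j=u_j'(0)$ be the *elasticity* of creator $j$, and put
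$$
g=\pi\gamma,\qquad Dx=\pi(\gamma x).
$$
Section 3.1 treats power costs, Sections 3.2 and 3.3 treat general costs, and Section 3.4 treats equilibrium response. Proofs are in the appendices.

### 3.1 Crowning a Creator under Power Costs

A market has *power costs* if $c_j(q)=p_jq^{1+1/\gamma_j}$ with $\gamma_j>0$. Then $\zeta_j(s)$ is a multiple of $s^{\gamma_j}$, and (1) becomes
$$
U(x)=\kappa+Dx-\psi(x)\,g. \tag{3}
$$

The last term comes from bounded attention. Unequal shares have a geometric mean below $1/n$, and each creator reacts to this common loss in proportion to her elasticity. The quality signal therefore contains the vector $g$. A platform that isolates $g$ and lets the creators respond once more obtains
$$
(D-\lambda)g=\pi\Big(\big(\gamma-\tfrac{\lambda+\bar\gamma}{2}\big)^2\Big). \tag{4}
$$
This is a parabola in the elasticity, and the platform chooses its vertex through $\lambda$. The fastest schedule uses a variant of this parabola.

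**Theorem 4 (Three epochs).** Consider power costs with $n\ge4$, pairwise distinct $\gamma_j$ and pairwise distinct $\kappa_j$. Every creator can be crowned in three epochs. There is such a market in which some creator cannot be crowned in two.

That schedule uses large exponents and full knowledge of the costs. The next one needs neither.

**Theorem 5 (Bounded exponents and noise).** For every $M\ge1$ there is $c_M>0$, independent of $n$, with the following property. Consider power costs with $\|\kappa\|,\|\gamma\|\le M$ and $\sigma:=\psi(\kappa)>0$. Fix a creator $j$ with $d:=\min_{i\ne j}|\gamma_i-\gamma_j|>0$. Let $\lambda=2\gamma_j-\bar\gamma$ and $0<\varepsilon\le c_M\sigma d^2$, and use the schedule

| $t$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $a_t$ | $1$ | $\varepsilon^2$ | $\varepsilon+\lambda\varepsilon^2$ | $-\varepsilon$ | $0$ |
| $b_t$ | $0$ | $\varepsilon-\varepsilon^2$ | $-\lambda\varepsilon$ | $1$ | $2$ |

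Suppose that an arbitrary error $\xi^t\in V$ with $\|\xi^t\|\le\varepsilon^4$ is added to $x^t$ for each $t\ge0$. Then for all $T\ge0$,
$$
1-s_j^{4+T}\le n\exp\big(-2^{T-1}\sigma d^2\varepsilon^3\big).
$$

We make three remarks.

(a) Apart from a sufficiently small $\varepsilon$, the platform needs only the favourite's elasticity and the average elasticity. The tolerated noise is polynomial in $\sigma$ and $d$.

(b) With $\varepsilon=c_M\sigma d^2$, the share $1-\delta$ is reached within $O(1+|\log(\sigma d)|+\log\log(n/\delta))$ epochs. The dependence on $d$ and $\delta$ is optimal in the worst case for bounded exponents. Indeed, if $|a_t|,|b_t|\le2$, induction on (2) and (3) gives $\|x^t\|\le C^t$ for some $C=C(M)$. It also gives $|x_i^t-x_j^t|\le dC^t$ for any rival $i$ with $|\gamma_i-\gamma_j|,|\kappa_i-\kappa_j|\le d$.

(c) If all $a_t,b_t\ge0$ and $\zeta_i\ge\zeta_j$ pointwise, then $s_i^t\ge s_j^t$ for all $t$, by induction. Non-negative net exponents thus never crown a dominated creator. This protection has no margin, since the schedule above has at most two negative net exponents, each of size $O(\varepsilon)$.

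### 3.2 The Reachable Set under General Costs

Let $E$ be the smallest linear subspace of $V$ with $U(E)\subseteq E$. By (2), the market never leaves $E$. Although $U$ is nonlinear and need not be differentiable, there is no further constraint.

**Theorem 6 (Reachable set).** In every market there is a $T$ with $R_T=E$. Moreover, for every $\eta>0$, each point of $E$ is reached exactly by a finite schedule with $|a_t|\le\eta$ and $|b_t-1|\le\eta$ throughout.

The reachable allocations therefore form the exponential family $\{s\propto e^x:x\in E\}$. Limiting the exponents to a neighbourhood of $(a,b)=(0,1)$ slows the platform down but excludes no outcome. For power costs, $E$ is explicit.

**Corollary 7.** Consider power costs with $\kappa\ne0$. Then $x\in V$ is reachable if and only if, on each class of creators with equal elasticity, $x_j$ is an affine function of $\kappa_j$. In particular, every interior allocation is reachable if and only if no two creators have the same cost and no three have the same elasticity.

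Quadratic costs form a single class, so there $E=\mathbb R\kappa$. This is the exceptional case mentioned in the introduction. An arbitrarily small perturbation of the cost exponents turns this line into all of $V$.

### 3.3 The Speed of Steering

Now let each $\zeta_j$ be twice continuously differentiable on $(0,1)$, and put $\chi_j=u_j''(0)$. Define
$$
y=\langle g,D\kappa\rangle\kappa-\langle g,\kappa\rangle D\kappa,\qquad
z=\langle y,D\kappa\rangle\kappa-\langle y,\kappa\rangle D\kappa,\qquad
\Lambda=\overline{(\gamma-\chi)\,y\,z}. \tag{5}
$$
Call the market *non-degenerate* if the $\gamma_j$ are pairwise distinct and $\Lambda\ne0$. For $n\ge3$, $\Lambda$ is a nonzero polynomial in $(\kappa,\gamma,\chi)$, as we check in Appendix C. Hence non-degeneracy fails only on a closed set of these parameters of measure zero.

**Theorem 8 (Speed).** In a non-degenerate market:

1. Every allocation supported on $k$ creators can be approximated arbitrarily well in $248k$ epochs.
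2. Every interior allocation can be reached exactly in $124(n-1)$ epochs. Some cannot be reached in fewer than $n/2$.

For power costs with distinct elasticities and $\kappa\ne0$, the two upper bounds improve to $18k$ and $9(n-1)$, whatever the value of $\Lambda$. For these costs, approximating all allocations on a given set of $k$ creators requires at least $k/2$ epochs.

For any fixed $\eta>0$, the upper bounds hold with schedules satisfying $b_t>0$ and $|a_t|\le\eta b_t$.

We have not optimised the constants. The case $k=1$ says that an absolute number of epochs suffices to crown anyone in a generic market of any size. The condition $\Lambda\neq0$ cannot simply be dropped, but even without it the platform controls either almost everything or almost nothing.

**Proposition 9.** If the $\zeta_j$ are twice continuously differentiable and the $\gamma_j$ are pairwise distinct, then $\dim E\in\{0,1,n-2,n-1\}$. For every $n\ge3$ there is such a market with $\kappa\neq 0$ in which some creator can never be crowned.

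### 3.4 Equilibrium Response

The other user dynamic in [1] is *equilibrium response* (ER), in which $\phi_j^t\propto(q_j^tv_j^t)^{1/(1-r)}$. Equation (2) no longer holds, but crowning still takes constant time. We start from the steady state with uniform trial shares, namely $q_i^1=\zeta_i(1/n)$ and $\phi^1\propto q^1$.

**Proposition 10.** Consider ER with power costs and $\kappa\ne0$. Any creator whose elasticity differs from all the others can be crowned in seven epochs.

## 4 Conclusion

Creators differ in how they respond to attention, and a platform can use these differences to single one out without referring to her identity. We have determined which allocations this makes reachable and, for generic costs, how quickly. An audit that checks each epoch's ranking formula for equal treatment is passed by every schedule in this paper.

Our schedules rely on myopic creators and use negative values of $\alpha$ or $\beta$, both of which are part of the model of [1]. It remains open which undominated creators can be crowned when $\alpha_t,\beta_t\ge0$, and what is reachable by popularity ranking alone.

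## A Proofs for Section 3.1

### A.1 Proof of Theorem 4

Let $\kappa_{\min}<0<\kappa_{\max}$ be the extreme entries of $\kappa$. If $\kappa_j$ is one of them, then $\kappa\in R_1$ already crowns $j$. Assume that it is not.

*Step 1: polynomials.* Fix $\theta\in(\kappa_{\min},\kappa_{\max})\setminus\{0\}$. For a real polynomial $P(X)$, define the vector
$$
[P]=P(\gamma)(\kappa-\theta).
$$
Call $P$ *balanced* if $\overline{e^{[P]}}=1$. If $P$ is balanced and $x=\pi[P]$, then $\log(ns)=[P]$, so $U(x)=\pi(\kappa+\gamma[P])$. Hence
$$
aU(x)+bx=\pi\big[a+(aX+b)P\big]. \tag{6}
$$

The function $\tau\mapsto\psi(\tau\kappa)/\tau$ is continuous for $\tau\ne0$. It tends to $0$ as $\tau\to0$, to $\kappa_{\max}$ as $\tau\to+\infty$, and to $\kappa_{\min}$ as $\tau\to-\infty$. So it equals $\theta$ at some $\tau\ne0$. This says that the constant polynomial $\tau$ is balanced.

Now $\pi[\tau]=\tau\kappa\in R_1$, and $a+(aX+b)\tau$ ranges over all affine polynomials. By (6), $\pi[L]\in R_2$ for every affine $L$.

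Choose $0<h<\min_{i\ne j}|\gamma_i-\gamma_j|$. For $\rho$ with $|\rho-\gamma_j|>h$, put
$$
P(X)=(X-\gamma_j)^2-h^2,\qquad L_\rho(X)=\frac{X+\rho-2\gamma_j}{P(\rho)}.
$$
Then $P=P(\rho)\big(1+(X-\rho)L_\rho\big)$. By (6), if some $L_\rho$ is balanced, then $\pi[P]\in R_3$.

*Step 2: choosing $\theta$ and $\rho$.* Let $G(\rho)=\overline{e^{[L_\rho]}}$. Since $[L_\rho]=(\kappa-\theta)/\rho+O(\rho^{-2})$, we have
$$
G(\rho)=1-\theta/\rho+O(\rho^{-2})\qquad(|\rho|\to\infty). \tag{7}
$$
As $n\ge4$, there is a creator $i\ne j$ with $\kappa_{\min}<\kappa_i<\kappa_{\max}$. Note that $P(\gamma_j)<0$, while $P$ is positive at all other elasticities.

Suppose that $\gamma_i<\gamma_j$. At $\theta=\kappa_{\max}$, the $j$-th entry of $[P]$ is positive and all the others are non-positive. So we can choose $\theta\in(\max\{0,\kappa_i\},\kappa_{\max})$ for which the $j$-th entry is still the unique largest.

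As $\rho\downarrow\gamma_j+h$, the $i$-th entry of $[L_\rho]$ has denominator $P(\rho)\downarrow0$ and numerator tending to $(\gamma_i-\gamma_j+h)(\kappa_i-\theta)>0$. Thus $G(\rho)\to\infty$. By (7), $G(\rho)<1$ for large $\rho$. Hence $G(\rho)=1$ for some $\rho>\gamma_j+h$, and $j$ is crowned in three epochs.

Suppose that $\gamma_i>\gamma_j$. Choose $\theta\in(\kappa_{\min},\min\{0,\kappa_i\})$ so close to $\kappa_{\min}$ that the $j$-th entry of $[P]$ is the unique smallest. As $\rho\uparrow\gamma_j-h$, the numerator tends to $(\gamma_i-\gamma_j-h)(\kappa_i-\theta)>0$, so again $G(\rho)\to\infty$. By (7), $G(\rho)<1$ for large negative $\rho$. We conclude as before.

*Step 3: two epochs do not suffice.* By (2) and (3), $R_2\subseteq\operatorname{span}(\kappa,g,D\kappa)$. Take
$$
\gamma=(3,5,2,1,4),\qquad\kappa=(0,1,2,-1,-2).
$$
This is realised by $\zeta_i(s)=e^{\kappa_i-C}(5s)^{\gamma_i}$ with $C$ large. Then $g=(0,2,-1,-2,1)$ and $D\kappa=(0,5,4,-1,-8)$. Every $x\in R_2$ therefore has $x_1=0$, and so $s_1=e^{-\psi(x)}/5\le1/5$. ∎

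### A.2 Proof of Theorem 5

All $O(\cdot)$ bounds are in the maximum norm, with constants depending only on $M$. Since $\sigma,d\le M$, we may assume $\varepsilon\le1$.

The function $\psi$ is $1$-Lipschitz, so $U$ is $O(1)$-Lipschitz by (3). The derivative of $\psi$ at $x$ in a direction $w\in V$ is $\overline{(ns-1)w}$, and $\|ns-1\|\le e^{2\|x\|}-1$. Consequently, for $x,x'\in V$ of size $O(\varepsilon)$,
$$
U(x)-U(x')=D(x-x')+O(\varepsilon\|x-x'\|). \tag{8}
$$

The first two epochs give
$$
x^1=\kappa+O(\varepsilon^4),\qquad x^2=\varepsilon\kappa+\varepsilon^2(D\kappa-\sigma g)+O(\varepsilon^4).
$$
By (8), $U(x^2)=\kappa+\varepsilon D\kappa+O(\varepsilon^2)$. Therefore
$$
w:=x^2-\varepsilon U(x^2)=-\varepsilon^2\sigma g+O(\varepsilon^3).
$$
The third epoch gives $x^3=\varepsilon U(x^2)-\lambda\varepsilon w+O(\varepsilon^4)$, so $x^2-x^3=w+O(\varepsilon^3)$. Using (8) and then (4), the fourth gives
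$$
\begin{aligned}
x^4&=x^3-\varepsilon U(x^3)+O(\varepsilon^4)\\
&=\varepsilon\big(U(x^2)-U(x^3)\big)-\lambda\varepsilon w+O(\varepsilon^4)\\
&=\varepsilon(D-\lambda)w+O(\varepsilon^4)\\
&=-\varepsilon^3\sigma\,\pi\big((\gamma-\gamma_j)^2\big)+O(\varepsilon^4).
\end{aligned}
$$

Let $\ell_t=x_j^t-\max_{i\ne j}x_i^t$. If $c_M$ is small enough, then $\ell_4-2\varepsilon^4\ge\sigma d^2\varepsilon^3/2$. For $t\ge4$ we have $\ell_{t+1}\ge2\ell_t-2\varepsilon^4$, so $\ell_t-2\varepsilon^4$ at least doubles in each epoch. The claim follows from $1-s_j^t\le ne^{-\ell_t}$. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 6

Fix $\eta>0$. A *step* is an epoch of the form $x\mapsto b(x+\tau U(x))$ with $b>0$ and $|\tau|\le\eta$. To obtain exact reachability, we follow continuous families of schedules.

Let $\Omega$ be the closed unit ball of $E$. Consider the maps $\Omega\to E$, $\omega\mapsto x^T$, produced from $0$ by $T$ steps whose parameters depend continuously on $\omega$. Let $K_T$ be the closure of this set of maps under uniform convergence.

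Then $K_T\subseteq K_{T+1}$, and $K_T$ contains $0$ and is closed under multiplication by positive constants. Since $U$ is uniformly continuous on compact sets,
$$
f\in K_T,\ \ \tau\in C(\Omega,[-\eta,\eta])\quad\Longrightarrow\quad f+\tau\,U(f)\in K_{T+1}. \tag{9}
$$

Let $\mathcal A_S$ be the set of vectors that can be added to the state in $S$ steps. Precisely, $w\in\mathcal A_S$ if $f+cw\in K_{T+S}$ for all $T$, all $f\in K_T$ and all $c\in C(\Omega,\mathbb R)$. Directly from the definition, $\mathcal A_S$ is a closed set, it contains $0$ and all real multiples of its elements, and $\mathcal A_S+\mathcal A_{S'}\subseteq\mathcal A_{S+S'}$.

**Lemma 11.** If $w\in\mathcal A_S$, then $U(w)\in\mathcal A_{2S+1}$.

*Proof.* Let $f\in K_T$, let $c$ be continuous, and let $\varepsilon>0$ satisfy $\varepsilon\max|c|\le\eta$. Adding $w$ to $\varepsilon f$ gives $w+\varepsilon f\in K_{T+S}$. By (9),
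$$
w+\varepsilon f+\varepsilon c\,U(w+\varepsilon f)\in K_{T+S+1}.
$$
Subtract $w$ and divide by $\varepsilon$. This gives $f+c\,U(w+\varepsilon f)\in K_{T+2S+1}$. As $\varepsilon\to0$, these maps converge uniformly to $f+c\,U(w)$. ∎

**Lemma 12.** If the identity map of $\Omega$ lies in $K_T$, then every point of $E$ is reached exactly by $T$ steps.

*Proof.* Some continuous family of $T$-step schedules has an endpoint map $F:\Omega\to E$ with $\|F(\omega)-\omega\|\le1/2$ for all $\omega$. Let $x\in E$ with $\|x\|\le1/2$. The map $\omega\mapsto x+\omega-F(\omega)$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, at which $F(\omega)=x$. Rescaling the last step gives the rest of $E$. ∎

By Lemma 11, $\bigcup_S\mathcal A_S$ is a linear subspace invariant under $U$, so it contains $E$. Write the identity map as $\omega\mapsto\sum_ic_i(\omega)w_i$ in a basis $(w_i)$ of $E$. Adding the terms one at a time shows that it lies in some $K_T$. Lemma 12 now gives $R_T=E$.

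Finally, a step with parameters $(b,\tau)$ equals one epoch with net exponents $(\tau,1)$, followed by $N$ epochs with net exponents $(0,b^{1/N})$. Taking $N$ large proves the second claim. ∎

### B.2 Proof of Corollary 7

Let $W=\{P(\gamma)\kappa+Q(\gamma):P,Q\text{ polynomials}\}$. By interpolation, $W$ consists of the vectors that are affine in $\kappa$ on each class. By (3), $\pi W=W\cap V$ is invariant under $U$, so $E\subseteq\pi W$.

Conversely, $\kappa\in E$. For $x\in E$ we have $Dx=\lim_{\varepsilon\to0}(U(\varepsilon x)-\kappa)/\varepsilon\in E$. Also $\psi(\kappa)g=\kappa+D\kappa-U(\kappa)\in E$, so $g\in E$. Hence $E+\mathbb R\mathbf 1$ is closed under multiplication by $\gamma$. It contains $\kappa$ and $\mathbf 1$, so it contains $W$.

Thus $E=\pi W$. This equals $V$ exactly when each class is a singleton or a pair with different values of $\kappa_j$. ∎

## C Proofs for Section 3.3

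On $V$ we have $\psi(x)=\frac12\langle x,x\rangle+O(\|x\|^3)$. So (1) gives
$$
U(x)=\kappa+Dx+\tfrac12B(x,x)+o(\|x\|^2),\qquad B(w,w'):=\pi(\chi ww')-\langle w,w'\rangle g.
$$
In particular, as $\varepsilon\to0$,
$$
\frac{U(\varepsilon w)-\kappa}{\varepsilon}\to Dw,\qquad
\frac{U(\varepsilon w+\varepsilon w')-U(\varepsilon w)-U(\varepsilon w')+\kappa}{\varepsilon^2}\to B(w,w'). \tag{10}
$$
Since $D\pi(\gamma^i)=\pi(\gamma^{i+1})-\overline{\gamma^i}\,g$, induction gives
$$
\operatorname{span}(g,Dg,\dots,D^{m-1}g)=\{\pi P(\gamma):\deg P\le m\}. \tag{11}
$$
For distinct elasticities and $m=n-1$, this space is $V$.

The next identity cancels the terms containing the curvatures $\chi$ and leaves only the directions $g$ and $Dg$.

**Lemma 13.** If $w,w'\in V$ and $\langle w,g\rangle=0$, then
$$
DB(w,w')-B(Dw,w')=\overline{(\gamma-\chi)ww'}\;g-\langle w,w'\rangle Dg.
$$

*Proof.* We have $\overline{\gamma w}=\langle w,g\rangle=0$, so $Dw=\gamma w$. Therefore
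$$
\begin{aligned}
B(Dw,w')&=\pi(\gamma\chi ww')-\overline{\gamma ww'}\,g,\\
DB(w,w')&=\pi(\gamma\chi ww')-\overline{\chi ww'}\,g-\langle w,w'\rangle Dg.
\end{aligned}
$$
Subtracting gives the claim. ∎

*Genericity.* The vectors in (5) satisfy $\langle y,g\rangle=\langle y,z\rangle=0$. To see that $\Lambda$ is not the zero polynomial, take distinct $\gamma_j$, $\kappa=g$ and $\chi=0$. Then $z=\langle y,Dg\rangle g$, and
$$
\Lambda=\langle y,Dg\rangle^2=\big(\langle g,Dg\rangle^2-\langle g,g\rangle\langle Dg,Dg\rangle\big)^2.
$$
For $n\ge3$, the vectors $g$ and $Dg$ are independent by (11), so this is positive.

### C.1 Proof of Theorem 8

We use the notation of Appendix B. Every step has $b>0$ and $|a|\le\eta b$, as the theorem requires.

*Step 1: adding $g$.* Lemma 11 gives $\kappa=U(0)\in\mathcal A_1$. Together with (10), it yields two rules.

- If $w\in\mathcal A_S$ and $c\in\mathbb R$, then $Dw+c\kappa\in\mathcal A_{2S+2}$.
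- If $w,w',w+w'\in\mathcal A_S$, then $B(w,w')\in\mathcal A_{6S+4}$.

By the first rule, $\operatorname{span}(\kappa,D\kappa)\subseteq\mathcal A_4$ and $\operatorname{span}(\kappa,D\kappa,D^2\kappa)\subseteq\mathcal A_{10}$. Hence
$$
B(y,z)\in\mathcal A_{28},\qquad DB(y,z)\in\mathcal A_{58},\qquad B(Dy,z)\in\mathcal A_{64}.
$$
By Lemma 13, $DB(y,z)-B(Dy,z)=\Lambda g$. In a non-degenerate market, therefore, $g\in\mathcal A_S$ with $S=122$.

For power costs, (3) gives
$$
U(\kappa)+U(-\kappa)-2\kappa=-\big(\psi(\kappa)+\psi(-\kappa)\big)g,
$$
so we may take $S=3+3+1=7$.

*Step 2: building polynomials.* Let $f\in K_T$. Apply (9) to $\varepsilon f$, subtract $\eta\kappa$, and divide by $\varepsilon$. This gives
$$
f+\eta\,\frac{U(\varepsilon f)-\kappa}{\varepsilon}\in K_{T+2}.
$$
Since $f$ is bounded, these maps converge uniformly as $\varepsilon\to0$, and $(I+\eta D)f\in K_{T+2}$.

Alternate this operation with additions of $g$, as in Horner's rule. For all continuous coefficients $c_i$ we obtain
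$$
\sum_{i<m}c_i\,(I+\eta D)^ig\in K_{(S+2)m}. \tag{12}
$$
The vectors $(I+\eta D)^ig$ with $i<m$ span the space in (11).

*Step 3: upper bounds.* Let $s^\star$ have support $J$ with $|J|=k$. Let $L$ be the polynomial of degree less than $k$ with $L(\gamma_j)=\log s_j^\star$ for $j\in J$, and put
$$
P_N(X)=L(X)-N\prod_{j\in J}(X-\gamma_j)^2.
$$
By (12), $\pi P_N(\gamma)$ lies in the closure of $R_{2k(S+2)}$. The allocation proportional to $e^{P_N(\gamma)}$ tends to $s^\star$ as $N\to\infty$. This gives the bounds $248k$ and $18k$.

With $m=n-1$, (12) shows that $E=V$ and that the identity map lies in $K_{(S+2)(n-1)}$. Lemma 12 gives the bounds $124(n-1)$ and $9(n-1)$.

*Step 4: lower bounds.* Let $T\ge1$. The exponent $b_1$ has no effect, so $R_T$ is the image of $\mathbb R^{2T-1}$ under a continuously differentiable map. If $T<n/2$, it has measure zero in $V$.

For power costs, the set of allocations reachable in $T$ epochs is the image of $\mathbb R^{2T-1}$ under a map definable in the real exponential field. This structure is o-minimal [15]. In an o-minimal structure, neither taking a definable image nor taking the closure increases dimension [16, Chapter 4]. So if the closure contains a face of the simplex of dimension $k-1$, then $k-1\le2T-1$. ∎

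### C.2 Proof of Proposition 9

By (10), $E$ is invariant under $D$ and $B$. Suppose that $\dim E\ge2$, and choose $0\ne w\in E$ with $\langle w,g\rangle=0$. Lemma 13 with $w'=w$ gives $(D-\lambda)g\in E$ for some $\lambda$. So $E$ contains $D^i(D-\lambda)g$ for $0\le i\le n-3$. These vectors are independent, because $g,\dots,D^{n-2}g$ is a basis of $V$. Hence $\dim E\ge n-2$.

For the example, choose distinct negative numbers $h_2,\dots,h_n$, and let $h_1=-\sum_{j\ge2}h_j$. Put
$$
\zeta_j(s)=s^{\Gamma}\exp(k_j+s/h_j),\qquad \Gamma>\max_j1/|h_j|,\qquad \sum_jh_jk_j=-1.
$$
These functions are strictly increasing. Subtracting a common constant from the $k_j$ makes them at most $1$ and preserves the constraint. Since $n\ge3$, the $k_j$ can be chosen so that $\kappa\ne0$. The elasticities $\Gamma+1/(nh_j)$ are distinct.

Using $\sum_jh_j=0$ and $\sum_js_j=1$, we get
$$
\sum_jh_jU_j(x)=\Gamma\sum_jh_jx_j.
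$$
So every reachable $x$ satisfies $\sum_jh_jx_j=0$. Then $x_1$ is a convex combination of the other entries, and creator $1$ is never the sole leader. ∎

## D Proof for Section 3.4

*Proof of Proposition 10.* Let $Q^t=\pi\log q^t$ and $Y^t=\pi\log\phi^t$. Since $\pi\log v^{t+1}=x^t-rY^t$, the ER dynamic reads
$$
x^t=\alpha_tQ^t+(r+\beta_t)Y^t,\qquad Q^{t+1}=U(x^t),\qquad (1-r)Y^{t+1}=U(x^t)+x^t-rY^t.
$$
Put $\nu=r/(1-r)$ and
$$
H(x)=x+U(x)-\kappa=(I+D)x-\psi(x)g.
$$

From a state $(Q,Y)=(\kappa,\kappa+Z)$, the platform can choose any $x\in\operatorname{span}(\kappa,Z)$ in one epoch, and $0$ in the next. After the first epoch, $Y-\kappa=(H(x)-rZ)/(1-r)$. The second multiplies this by $-\nu$ and restores $Q=\kappa$. This two-epoch block therefore acts by
$$
Z\mapsto\nu^2\big(Z-H(x)/r\big).
$$

Initially $Z=0$. For $\varepsilon>0$, run one block with $x=\varepsilon\kappa$ and one with $x=-\nu^2\varepsilon\kappa$. The linear terms cancel, leaving $Z=cg$ with
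$$
c=\frac{\nu^2}{r}\big(\nu^2\psi(\varepsilon\kappa)+\psi(-\nu^2\varepsilon\kappa)\big)>0.
$$
Note that $c\to0$ as $\varepsilon\to0$.

Choose $\lambda\ne-1$ so close to $2\gamma_j-\bar\gamma$ that the vector in (4) has its unique smallest entry at $j$. A third block with $x=rcg/(1+\lambda)$ gives
$$
Z=-\frac{\nu^2c}{1+\lambda}\big((D-\lambda)g+O(c)\big).
$$
For small $\varepsilon$, the $j$-th entry of $Z$ is its unique largest or unique smallest entry. In the seventh epoch the platform can choose any multiple of $Z$, which crowns $j$. ∎
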